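# STOCHASTIC CONVEX PROGRAMMING: LEAST PENALTIES AND A SHORT PROOF OF THE ROCKAFELLAR–WETS MULTIPLIER THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wets proved that a two-stage stochastic convex program with essentially bounded recourse has no duality gap and has a summable dual solution, provided that it is strictly feasible and that the relative interior of its first-stage constraint set lies in the singularly induced feasible set. A short, self-contained proof is given under the same hypotheses. When the optimal value is finite, the Hahn–Banach theorem supplies a multiplier whose mass is the least exact penalty constant. This multiplier is countably additive, because otherwise a smaller constant would still be exact. Neither the Yosida–Hewitt decomposition nor a limit of approximate multipliers is needed.

## 1. Introduction

We consider the two-stage model of Rockafellar and Wets [1]. Its data are a probability space $(S,\Sigma,\sigma)$, nonempty closed convex sets $C_1\subset R^{n_1}$ and $C_2\subset R^{n_2}$, finite convex functions $f_{1i}$ on $R^{n_1}$ $(0\le i\le m_1)$, and finite convex functions $f_{2i}(s,\cdot,\cdot)$ on $R^{n_1}\times R^{n_2}$ $(0\le i\le m_2,\ s\in S)$. As a function of $s$, each $f_{2i}$ is measurable, $f_{20}$ is summable, and the others are bounded. Decisions range over

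$$X_0=\{x=(x_1,x_2)\in C_1\times\mathscr L^\infty_{n_2}\mid x_2(s)\in C_2\text{ almost surely}\}.$$

The cost and the second-stage constraint map are

$$F(x)=f_{10}(x_1)+\int_S f_{20}(s,x_1,x_2(s))\,\sigma(ds),\qquad G(x)=\big(f_{2i}(\cdot,x_1,x_2(\cdot))\big)_{i=1}^{m_2}. \tag{1.1}$$

Inequalities between vector functions are understood componentwise and almost surely. Then $F:X_0\to R$ and $G:X_0\to\mathscr L^\infty_{m_2}$ are convex. (They are well defined because a finite convex function is continuous, and its absolute value on a cube is at most three times the largest of its absolute values at the center and the vertices.)

Write $f_1=(f_{11},\dots,f_{1m_1})$ and $K_1=\{x_1\in C_1\mid f_1(x_1)\le0\}$. The program is

**P** $\quad$ minimize $F(x)$ over $x\in X_0$, subject to $f_1(x_1)\le0$ and $G(x)\le0$.

It is *strictly feasible* if, for some $\hat x\in X_0$ and $\varepsilon>0$, all components of $f_1(\hat x_1)$ and $G(\hat x)$ are at most $-\varepsilon$. Let $Y_0$ be the set of nonnegative pairs $y=(y_1,y_2)\in R^{m_1}\times\mathscr L^1_{m_2}$. The Lagrangian on $X_0\times Y_0$ is

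$$L(x,y)=F(x)+y_1\cdot f_1(x_1)+\int_S y_2\cdot G(x)\,d\sigma, \tag{1.2}$$

and the dual program is

**D** $\quad$ maximize $g(y)=\inf_{x\in X_0}L(x,y)$ over $y\in Y_0$.

In the terminology of [1], a function $\theta\in\mathscr L^\infty_1$ is *singularly nonpositive* if, for each $\eta>0$, the inequality $\theta\le\eta$ holds almost surely off some finite, possibly empty, union of atoms. A vector $x_1\in R^{n_1}$ lies in the *singularly induced feasible set* $K_2^\circ$ if some $x_2\in\mathscr L^\infty_{n_2}$, almost surely in $C_2$, makes $f_{2i}(\cdot,x_1,x_2(\cdot))$ singularly nonpositive for $1\le i\le m_2$. Our subject is the main theorem of [1], in which ri stands for relative interior.

**THEOREM 1** (Rockafellar and Wets). *If* P *is strictly feasible and* $\operatorname{ri}K_1\subset K_2^\circ$, *then*

$$\inf \mathrm P=\max \mathrm D. \tag{1.3}$$

*Consequently, $(\bar x,\bar y)$ is a saddle point of $L$ exactly when $\bar x$ solves* P *and $\bar y$ solves* D.

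The inclusion holds in particular under *relatively complete recourse*, that is, when every $x_1\in K_1$ can be completed to a feasible decision. The probability space is arbitrary, $C_1$ and $C_2$ may be unbounded, and the infimum need not be attained.

The proof in [1] starts from the extended duality theorem of [2]. There a multiplier in $(\mathscr L^\infty)^*$ is split into a summable part and a singular part by the theorem of Yosida and Hewitt [3]. The set $K_2^\circ$ is then described through singular functionals, and Fenchel's duality theorem is used to trade the singular part for first-stage multipliers. Decompositions of this kind also underlie the extension to Banach spaces by Geiersbach and Wollner [4] and the general multistage theory of Pennanen and Perkkiö [5]. Evstigneev and Flåm [6] developed an approach to stochastic duality that avoids the Yosida–Hewitt theorem. They regularize the problem and pass to the limit with the biting lemma.

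Here the multiplier is chosen at the outset so that nothing has to be removed from it. Two of the ingredients are old. The link between multiplier norms and exact penalties in § 2 is classical; see Bertsekas [7], Burke [8] and, for multipliers of least norm obtained from the Hahn–Banach theorem, Simons [9]. The device of changing a recourse function on small sets appears in [1, proof of Thm. 3] and [5, Lemmas 12 and 13]. The step that we believe to be new is to play this device against the minimality of the penalty constant, which yields countable additivity directly (§ 3).

Apart from elementary integration theory, the proof uses three textbook facts.

(a) *Hahn–Banach theorem.* If $\psi$ is a finite convex function on a real vector space, then some linear functional $\lambda$ satisfies $\lambda\le\psi-\psi(0)$.

(b) *Radon–Nikodym theorem.* A finite nonnegative measure on $\Sigma$ that vanishes on the $\sigma$-null sets has a nonnegative summable density.

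(c) *Line segment principle* [10, Thms. 6.1 and 6.2]. A nonempty convex set $K\subset R^n$ has $\operatorname{ri}K\neq\emptyset$, and $(1-\tau)a+\tau b\in\operatorname{ri}K$ whenever $a\in K$, $b\in\operatorname{ri}K$ and $0<\tau\le1$.

## 2. Least penalties and multipliers

Let $e\in\mathscr L^\infty_m$ be the constant function $(1,\dots,1)$. We measure the violation of the constraint $u\le0$ by

$$p(u)=\min\{t\ge0\mid u\le te\}.$$

The function $p$ is sublinear and nondecreasing. The *mass* of a nonnegative linear functional $\lambda$ on $\mathscr L^\infty_m$ is the number $\lambda(e)$. The following lemma is stated for general data because it will be used once for each stage.

**LEMMA.** *Let $X$ be a convex set, let $F:X\to R$ and $G:X\to\mathscr L^\infty_m$ be convex, and let $\alpha\in R$. Suppose that $F(x)\ge\alpha$ whenever $G(x)\le0$, and that $G(\hat x)\le-\varepsilon e$ for some $\hat x\in X$ and $\varepsilon>0$. Then there is a least $c\ge0$ such that*

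$$F(x)+c\,p(G(x))\ge\alpha\quad\text{for all }x\in X. \tag{2.1}$$

*For this $c$ there is a nonnegative linear functional $\lambda$ on $\mathscr L^\infty_m$ with $\lambda(e)\le c$ and*

$$F(x)+\lambda(G(x))\ge\alpha\quad\text{for all }x\in X. \tag{2.2}$$

*Proof.* Given $x\in X$, put $t=p(G(x))$. By convexity, $G\le0$ at the point $(\varepsilon x+t\hat x)/(\varepsilon+t)$, and therefore $\varepsilon F(x)+tF(\hat x)\ge(\varepsilon+t)\alpha$. Thus (2.1) holds with the constant $(F(\hat x)-\alpha)/\varepsilon\ge0$. The admissible constants form a closed set, so there is a least one, $c$.

Now define

$$\psi(u)=\inf_{x\in X}\{F(x)+c\,p(G(x)+u)\}.$$

We have $\alpha\le\psi(0)<\infty$, and the subadditivity of $p$ gives

$$-c\,p(-u)\le\psi(u)-\psi(0)\le c\,p(u).$$

So $\psi$ is finite. It is convex because the expression in braces is jointly convex in $(x,u)$. By (a), choose a linear $\lambda\le\psi-\psi(0)$. From $\lambda\le cp$ we get $\lambda(e)\le c$, and also $\lambda(u)\le0$ for $u\le0$, so $\lambda$ is nonnegative. Finally,

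$$-\lambda(G(x))\le\psi(-G(x))-\psi(0)\le F(x)-\alpha,$$

which is (2.2). ∎

## 3. Countable additivity and duality

Return to the functions $F$ and $G$ of (1.1), and set

$$X=\{x\in X_0\mid x_1\in K_1\},\qquad\alpha=\inf\mathrm P. \tag{3.1}$$

These data satisfy the hypotheses of the Lemma whenever P is strictly feasible and $\alpha$ is finite.

**THEOREM 2.** *Let* P *be strictly feasible, with $\alpha$ finite and $\operatorname{ri}K_1\subset K_2^\circ$. Let $c$ and $\lambda$ be as in the Lemma for the data* (1.1), (3.1). *Then there is a nonnegative $y_2\in\mathscr L^1_{m_2}$ such that*

$$\lambda(u)=\int_S y_2\cdot u\,d\sigma\quad\text{for all }u\in\mathscr L^\infty_{m_2}. \tag{3.2}$$

*Proof.* Let $A_k$ be measurable sets decreasing to $\emptyset$, and write $\chi_A$ for the function equal to 1 on $A$ and 0 elsewhere. The numbers $\lambda(\chi_{A_k}e)$ decrease to a limit $\delta\in[0,c]$. We claim that

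$$h(x):=F(x)+(c-\delta)\,p(G(x))\ge\alpha\quad\text{for all }x\in X. \tag{3.3}$$

First let $x\in X$ have $x_1\in\operatorname{ri}K_1$. By hypothesis there is a point $z=(x_1,z_2)\in X$ for which all components of $G(z)$ are singularly nonpositive. Define $x^k=(x_1,x_2^k)\in X$ by taking $x_2^k=z_2$ on $A_k$ and $x_2^k=x_2$ elsewhere. By dominated convergence, $F(x^k)\to F(x)$.

Given $\eta>0$, we have $G(z)\le\eta e$ off a finite union of atoms. As soon as $\sigma(A_k)$ is smaller than the measure of each of these atoms, $A_k$ meets them only in null sets. Hence, for large $k$,

$$G(x^k)\le p(G(x))\,(e-\chi_{A_k}e)+\eta e.$$

Since $\lambda$ is nonnegative and $\lambda(e-\chi_{A_k}e)\le c-\delta$, inequality (2.2) at $x^k$ gives

$$\alpha\le F(x^k)+(c-\delta)\,p(G(x))+\eta c.$$

Letting $k\to\infty$ and then $\eta\downarrow0$, we obtain $h(x)\ge\alpha$.

For an arbitrary $x\in X$, choose $x'\in X$ with $x_1'\in\operatorname{ri}K_1$. The function $h$ is finite and convex, so by (c),

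$$\alpha\le h((1-\tau)x+\tau x')\le(1-\tau)h(x)+\tau h(x')\quad\text{for }0<\tau\le1.$$

Letting $\tau\downarrow0$ proves (3.3).

Because $c$ is the least constant in (2.1), it follows that $\delta=0$. Let $e_i$ be the $i$th unit vector. The set function $A\mapsto\lambda(\chi_Ae_i)$ is nonnegative and finitely additive, and we have just shown that it tends to 0 along every sequence decreasing to $\emptyset$. It is therefore a finite measure. It vanishes on $\sigma$-null sets, so by (b) it has a summable density $y_{2i}\ge0$. This gives (3.2) for simple functions $u$. The general case follows by uniform approximation, since $|\lambda(u)|\le c\max_i\|u_i\|_\infty$. ∎

*Proof of Theorem* 1. For feasible $x$ and $y\in Y_0$ we have $L(x,y)\le F(x)$. Hence $g\le\alpha<\infty$ on $Y_0$. If $\alpha=-\infty$, every $y\in Y_0$ attains this value and (1.3) holds. Otherwise the Lemma and Theorem 2 provide a nonnegative $y_2\in\mathscr L^1_{m_2}$ such that

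$$F(x)+\int_S y_2\cdot G(x)\,d\sigma\ge\alpha\quad\text{for all }x\in X_0\text{ with }f_1(x_1)\le0. \tag{3.4}$$

Apply the Lemma again, now on $X_0$, with the left side of (3.4) as the cost and $x\mapsto f_1(x_1)$ as the constraint map. Here $R^{m_1}$ is regarded as $\mathscr L^\infty_{m_1}$ over a one-point space, and strict feasibility supplies $\hat x$. The resulting functional is a vector $y_1\ge0$, and (2.2) says that $y=(y_1,y_2)$ satisfies $L(x,y)\ge\alpha$ for all $x\in X_0$. Thus $g(y)=\alpha$, which proves (1.3).

Finally, $\sup_{y\in Y_0}L(\bar x,y)$ equals $F(\bar x)$ if $\bar x$ is feasible and $+\infty$ if it is not. A pair $(\bar x,\bar y)$ is a saddle point exactly when this supremum equals $g(\bar y)$. By (1.3), that happens exactly when $\bar x$ solves P and $\bar y$ solves D. ∎

## 4. Analysis of the least penalty

The proof of Theorem 1 is complete. It also identifies the size of the multiplier. Write $\|y_2\|_1=\sum_i\int_S|y_{2i}|\,d\sigma$.

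**COROLLARY.** *Under the hypotheses of Theorem* 2, *the minimum of $\|y_2\|_1$ over all solutions $(y_1,y_2)$ of* D *is attained and equals $c$.*

*Proof.* If $y$ solves D, then $\alpha\le L(x,y)\le F(x)+\|y_2\|_1\,p(G(x))$ for all $x\in X$, so $\|y_2\|_1\ge c$. The solution constructed in § 3 has $\|y_2\|_1=\lambda(e)\le c$. ∎

Two programs taken from [1, Examples 2′ and 2] show that Theorem 2 needs both the bound on the mass and the recourse hypothesis.

*Example* 1. Let $\sigma$ be Lebesgue measure on $[0,1]$, let $C_1=C_2=[0,\infty)$, and take

$$F(x)=2x_1-\int x_2\,d\sigma,\qquad G(x)(s)=s-x_1+x_2(s),\qquad f_1(x_1)=1-x_1.$$

This program is strictly feasible and has relatively complete recourse. The identity

$$F(x)+\int G(x)\,d\sigma=x_1+\tfrac12 \tag{4.1}$$

and the feasible point $(1,1-s)$ show that $\alpha=3/2$ and $c\le1$. The point $(1,2-s)$ shows that $c\ge1$. So $y_2\equiv1$ is a multiplier of least mass.

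Now use (a) to choose a linear functional $\nu$ with $\nu(u)\le\operatorname{ess\,lim\,sup}_{s\uparrow1}u(s)$ for all $u$. It is nonnegative, it has mass 1, and $\nu(G(x))\ge1-x_1$ on $X_0$. By (4.1), the functional $\lambda(u)=\int u\,d\sigma+\nu(u)$ satisfies (2.2), even on all of $X_0$. It has mass 2. It has no density, because $\nu(\chi_{(1-1/k,\,1)})=1$ for every $k$. Thus the condition $\lambda(e)\le c$ cannot be omitted.

*Example* 2. Delete the constraint $f_1(x_1)\le0$ from Example 1. The value is still $3/2$, but now $K_1=[0,\infty)$ while $K_2^\circ=[1,\infty)$. The functional $\lambda$ just constructed shows that $c\le2$, and the point $(0,1-s)$ shows that $c\ge2$. Without the recourse hypothesis, then, a multiplier of least mass may fail to have a density.

## 5. Conclusion

Each hypothesis of Theorem 1 has one role in the argument. Strict feasibility provides a finite exact penalty constant, and with it a multiplier. The inclusion $\operatorname{ri}K_1\subset K_2^\circ$ allows any mass that this multiplier keeps on a vanishing sequence of events to be deducted from the constant. At the least constant no deduction is possible, and that is countable additivity.

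This comparison takes the place of the Yosida–Hewitt decomposition, the extended dual problem, the description of $K_2^\circ$ by singular functionals, and the Fenchel duality argument of [1]. It also requires no regularized problems, compactness arguments or measurable selections.
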